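# Nash Equilibria in Limit-Average Games with Imprecise Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is undecidable whether a multiplayer game on a graph has a randomised Nash equilibrium with a given payoff, but the known reductions rely on exact ties between rewards. We ask whether the problem becomes decidable for generic rewards, and we show that it does not. It remains undecidable for deterministic turn-based terminal-reward games with a fixed (large) number of players, none of whom is indifferent between two terminal states. The hard instances keep their answer under all sufficiently small perturbations. For concurrent limit-average games, we prove that the existence of an equilibrium is undecidable on instances with integer rewards between $-1$ and $6$ whose answer survives changing every reward by less than $\frac12$. Finally, we construct a concurrent game such that 99% of these perturbations have a Nash equilibrium, although none with rational rewards has one.

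## 1 Introduction

Games on graphs model systems whose components pursue objectives of their own, and rewards express quantities such as the cost or the throughput of a component. A basic question about such a game is whether it has a Nash equilibrium whose payoff lies between given thresholds. Ummels and Wojtczak [18] call this problem NE. They proved that it is undecidable for randomised strategies, even in deterministic turn-based games where rewards occur only on terminal states.

Their reduction needs rewards of infinite precision. The player who randomises is exactly indifferent between many terminal states, and equations are enforced by pairs of players whose rewards add up to exactly the same constant. Almost every perturbation destroys both properties. Since rewards in a model are usually estimates, it is natural to ask whether NE is undecidable only for degenerate games.

There is a good reason to expect so. In a turn-based game, a player randomises only if she is indifferent. If the game is acyclic and has no ties, every equilibrium therefore leads to a single terminal state. Nevertheless, we prove that undecidability does not depend on ties or on precision:

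1. NE is not recursively enumerable for turn-based terminal-reward games without ties. The players and the terminal rewards can be fixed, and there is a fixed $\delta>0$ such that changing each reward by at most $\delta$ never changes the answer on the hard instances.
2. If the question is whether one player can receive more than her reward at a designated terminal state, the same reduction works for a large, explicit set of rewards. The set is described by the players' *rankings* of the states, together with a condition saying that 46 of the players accept certain fair bets.
3. The existence of a Nash equilibrium in a concurrent limit-average game is undecidable on instances with rewards in $\{-1,\dots,6\}$ whose answer is unaffected by changing each reward by less than $\frac12$.
4. For every $\epsilon>0$, there is a concurrent game such that a fraction $1-\epsilon$ of these perturbations have a Nash equilibrium, but none with rational rewards has one.

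All four results follow from Theorem 13. Its main ingredient is a construction of subgames whose equilibrium payoffs fill a neighbourhood of the apex of a prescribed rational polyhedral cone and never leave the cone, although the rewards are unknown to the construction. The number of players is a large constant, which we have not tried to optimise.

### Related work

The closest result is the undecidability theorem of [18], which uses 14 players. Undecidability is also known for turn-based stochastic games with ten players [17] and, for pure strategies, with five [5]. Bouyer, Markey and Stan [3] proved it for concurrent deterministic games with three players and rewards $0$ and $1$. These reductions use ties, and we know of no earlier one that is stable under perturbation of the rewards. For stationary strategies, the problem is $\exists\mathbb R$-complete in recursive games [12].

Imprecision often helps. Generic games in strategic form have finitely many equilibria [13], and robustness makes reachability decidable for several classes of hybrid systems [1, 11]. Zero-sum mean-payoff games have been studied by smoothed analysis [14]. Brice, Henzinger and Thejaswini [4] recently gave an exponential-time algorithm for an approximate version of NE in stopping games, based on $\epsilon$-equilibria. Our results show that relaxing the equilibrium condition and perturbing the game have very different effects.

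We use several ideas of others. Equilibria that randomise forever along a cycle appear in [10]. Our basic cycle is the four-point configuration from the theory of bi-martingales and separate convexity [2, 16]. From [18] we take the alternation between even and odd steps, the pairs of players with opposite payoffs, and the use of the hide-or-run game [7, 8] to remove thresholds. Our definability result is in the spirit of Datta's universality theorem [6], where the payoffs are chosen to fit the set to be represented. Here they cannot be chosen.

## 2 Games and Equilibria

An *arena* consists of finite sets of players and states, an initial state, finitely many actions for each player at each state, and a deterministic transition function. A *game* is an arena together with a real reward $r_i(s)$ for each player $i$ and state $s$. The payoff of a play $s_0s_1\ldots$ for player $i$ is
$$\liminf_{k\to\infty}\frac1k\sum_{j<k}r_i(s_j).$$
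Strategies may randomise and may depend on all previous states and actions. A strategy profile is a *Nash equilibrium* if no player can increase her expected payoff by changing only her own strategy. A history is *consistent* with a profile if it has positive probability. The problem NE asks, for a game with rational rewards and rational or infinite thresholds, whether some Nash equilibrium has an expected payoff between the thresholds.

An arena is *turn-based* if at each state only one player, its owner, has a choice. We then describe it as a graph. An *outcome* is a terminal state, that is, a state that cannot be left. In a *terminal-reward* game, all other states have reward $0$. Such a game has *no ties* if no player has the same reward at two outcomes.

**Lemma 1.** *Consider a Nash equilibrium of a turn-based game, and let $v(h)$ be the expected payoff given a consistent history $h$. If $h$ ends in a state $s$ owned by player $i$, then*

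- **(L1)** *$v_i(h')=v_i(h)$ for every consistent one-step extension $h'$ of $h$;*
- **(L2)** *$v_i(h)\ge r_i(o)$ for every outcome $o$ that is a successor of $s$.*

*Proof.* The number $v_i(h)$ is an average of the numbers $v_i(h')$. If one of them, or $r_i(o)$, exceeded $v_i(h)$, player $i$ would gain by taking the corresponding edge with probability $1$ after $h$. ∎

The following consequence is folklore.

**Proposition 2.** *In a turn-based terminal-reward game without ties whose only cycles are the loops at outcomes, every Nash equilibrium reaches a single outcome with probability $1$.*

*Proof.* By backward induction, this holds after every consistent history, since two consistent extensions leading to different outcomes would violate (L1). ∎

**Example 3.** Cycles change the picture. Let players $P$ and $Q$ alternate on a cycle of four states, starting with $P$. At the $k$th state, the owner may leave to an outcome $o_k$, where the rewards for $(P,Q)$ are
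$$o_1\colon(4,5),\qquad o_2\colon(5,2),\qquad o_3\colon(2,1),\qquad o_4\colon(1,4).$$
If the owner always leaves with probability $\frac23$, the payoffs from the four states are $(4,4)$, $(4,2)$, $(2,2)$ and $(2,4)$. Each owner is indifferent, and the play terminates almost surely after any unilateral deviation. Hence this is a Nash equilibrium, although there are no ties.

## 3 Admissible Rewards

Let $n=22$. Our arenas have the following players:

- the *registers* $1,\dots,n$;
- four players $P$, $Q$, $W$ and $G$;
- the *monitors* $M_d$ and $M'_d$ for $2\le d\le n+2$, and finitely many further monitors $K_1,K_2,\dots$

We set $I=\{1,\dots,n,P,Q\}$. The outcomes are $\bot$, $\dagger$, $\flat$ and finitely many *ring outcomes*. The latter come in quadruples $(o_1,o_2,o_3,o_4)$, called *rings*. Each ring has a *type* $\tau\in\{-1,1\}^n$, and each monitor *favours* certain rings. These data are produced by the construction and will not depend on the instance we reduce from.

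Write $o<_i o'$ for $r_i(o)<r_i(o')$. We call $r$ *admissible* if the following conditions hold.

- **(A1)** $\dagger<_i s<_i o$ for every player $i$, non-terminal state $s$ and outcome $o\ne\dagger$.
- **(A2)** In every ring, $o_4<_Po_3<_P\bot<_Po_1<_Po_2$ and $o_3<_Qo_2<_Q\bot<_Qo_4<_Qo_1$.
- **(A3)** Register $j$ ranks the outcomes of a ring of type $\tau$ above $\bot$ if $\tau_j=1$, and below $\bot$ otherwise.
- **(A4)** $\flat<_i\bot$ for every player $i$, and $o<_W\flat$ for every ring outcome $o$.
- **(A5)** A monitor ranks the outcomes of the rings she favours above $\bot$, and all other ring outcomes below $\bot$.
- **(A6)** If $i$ is one of the 46 monitors $M_d,M'_d$, then $r_i(o)+r_i(o')>2r_i(\bot)$ whenever $o$ belongs to a ring she favours and $o'$ to a ring she does not favour.

All inequalities are strict, and only (A6) goes beyond rankings.

For an example, give every player reward $-1$ at $\dagger$, $0$ at non-terminal states, $2$ at $\flat$ and $3$ at $\bot$. At ring outcomes, give $P$ and $Q$ the rewards of Example 3, register $j$ reward $3+\tau_j$, player $W$ reward $1$ and player $G$ reward $2$. Give a monitor reward $6$ if she favours the ring and $2$ otherwise. We call these rewards $r^*$. Every $r$ with $\|r-r^*\|_\infty<\frac12$ is admissible.

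From now on, $r$ is admissible, and we measure payoffs relative to $\bot$:
$$\rho_i(o)=r_i(o)-r_i(\bot),\qquad x_i(h)=v_i(h)-r_i(\bot).$$
The *value* of $h$ is the vector $(x_1(h),\dots,x_n(h))$. A *constant* is a positive number that depends only on the rewards at outcomes, and does so continuously.

### Gadgets and plans

We use two kinds of states. An *option* $[i{:}o]$ is a state of player $i$ with an edge to the outcome $o\neq\dagger$ and one onward edge. A *branching* $\langle i\rangle$ is a state of player $i$ with several successors. Every cycle that we construct contains an option. In addition, each edge between two such states is subdivided by a *guard*, a state at which $G$ can either go on or move to $\dagger$. Player $G$ owns no other states, and we omit guards from the notation.

**Lemma 4.** *In every Nash equilibrium, the play almost surely ends in an outcome other than $\dagger$.*

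*Proof.* By (A1), player $G$ secures more than $r_G(\dagger)$ after any history by never moving to $\dagger$. By (L1), she does not move there after a consistent history.

By Lévy's zero-one law, $v(h)$ converges almost surely to the payoff of the play. A non-terminating play visits some option $[i{:}o]$ infinitely often, so by (L2) the limit of $v_i$ is at least $r_i(o)$. By (A1), the payoff of this play for $i$ is smaller. Hence such plays have probability $0$. ∎

A *gadget* is a subarena with an entry state that can only be left to outcomes. Given a Nash equilibrium of the whole game, a *visit* to a gadget is a consistent history that ends in its entry. A *plan* for a gadget is a strategy profile, started at the entry, that

- almost surely ends in $\bot$ or a ring outcome,
- satisfies (L1) and (L2) at all consistent histories, and
- has $x_P=x_Q=0$ at the entry.

The value of a plan is the value at the entry. Its *weight* is the probability of ending in a ring outcome.

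**Lemma 5.** *Every plan for the whole arena can be extended to a Nash equilibrium with the same payoff.*

*Proof.* Let $G$ move to $\dagger$ after every inconsistent history. She cannot gain by deviating. Fix a deviation of another player $i$. The first inconsistent step of a play leads either to an outcome, or to a guard and then to $\dagger$. Assign the resulting payoff of $i$ to inconsistent histories, and $v_i(h)$ to each consistent history $h$.

By (L1), (L2) and (A1), this defines a bounded supermartingale under the deviation. Its limit equals the payoff on terminating plays. By (A1), it is at least the payoff on all other plays. Hence the deviation is not profitable. ∎

## 4 Enforcing Equations

An option $[j{:}\bot]$ enforces the inequality $x_j\ge0$. To enforce $x_j=0$, we have to make player $j$ actually choose something worth $0$ to her, without disturbing the other players in $I$. We begin with a source of randomness.

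The gadget of a ring is the cycle
$$[P{:}o_1]\to[Q{:}o_2]\to[P{:}o_3]\to[Q{:}o_4]\to[P{:}o_1].$$
Its entry is a branching $\langle Q\rangle$ that leads to two branchings $\langle P\rangle$. One of these leads to the first two options, and the other to the last two.

**Lemma 6.** *The gadget of a ring has a plan. All its plans, and all visits with $x_P=x_Q=0$, induce the same distribution on the four outcomes. This distribution is a rational function of the rewards.*

*Proof.* Identify each outcome with the point $(\rho_P,\rho_Q)$, and let
$$\begin{aligned}c_1&=(\rho_P(o_1),\rho_Q(o_4)),& c_2&=(\rho_P(o_1),\rho_Q(o_2)),\\ c_3&=(\rho_P(o_3),\rho_Q(o_2)),& c_4&=(\rho_P(o_3),\rho_Q(o_4)).\end{aligned}$$
These are the corners of a rectangle around the origin. By (A2), $c_k=q_ko_k+(1-q_k)c_{k+1}$ for some $q_k\in(0,1)$, with indices taken modulo $4$. The three points in this equation agree in the coordinate of the owner of the $k$th option. So if that owner always leaves with probability $q_k$, the payoff from the option is $c_k$ and she is indifferent.

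At each branching $\langle P\rangle$, player $P$ is indifferent and can mix so that $x_Q=0$. Then $Q$ is indifferent at the entry and can mix so that $x_P=0$. This is a plan.Now let $f$ be a linear combination of $1$, $x_P$, $x_Q$ and $x_Px_Q$. By (L1), each step of a plan or an equilibrium leaves one of $x_P,x_Q$ unchanged. Hence $f(x_P,x_Q)$ is a bounded martingale, and the distribution $\mu$ in question satisfies
$$\sum_k\mu(o_k)f(o_k)=f(0,0).$$
These four linear equations are nonsingular. Indeed, if $f$ vanishes at all four outcomes, then $f(c_k)=(1-q_k)f(c_{k+1})$ for all $k$. So $f$ vanishes at the four corners, and $f=0$. ∎

The gadget $\mathsf{Free}$ is a branching $\langle Q\rangle$ that leads to $2^n$ rings, one of each type. *Every occurrence of $\mathsf{Free}$ in the definition of a gadget uses new rings.*

Let $v^\tau$ be the value of the plan for the ring of type $\tau$. By (A3), there is a constant $m$ with $\tau_jv^\tau_j\ge m$ for all $\tau$ and $j$. Hence $\max_\tau\langle f,v^\tau\rangle\ge m\|f\|_1$ for all $f\in\mathbb R^n$, so the convex hull of the $v^\tau$ contains $[-m,m]^n$. Since $Q$ is indifferent between these plans, $\mathsf{Free}$ has a plan with any value in $[-m,m]^n$.

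Next, we define a gadget $\mathsf{Null}_X$ for each nonempty $X\subseteq I$. For $X=\{j\}$, it is
$$[j{:}\bot]\to[W{:}\flat]\to[j{:}\bot]\to\mathsf{Free}.$$
For $|X|=d\ge2$, fix distinct $i,j\in X$ and take the cycle
$$[M_d{:}\bot]\to\langle i\rangle\to[M'_d{:}\bot]\to\langle j\rangle\to[M_d{:}\bot],$$
entered at $[M_d{:}\bot]$. Player $i$ can leave the cycle to the *first block* $\mathsf{Null}_{X\setminus\{i\}}$, and player $j$ can leave it to the *second block* $\mathsf{Null}_{X\setminus\{j\}}$. Monitor $M_d$ favours the rings in the second blocks of all such cycles with $|X|=d$. Monitor $M'_d$ favours the rings in their first blocks.

**Lemma 7.**

1. *Every visit to $\mathsf{Null}_X$ has $x_k=0$ for all $k\in X$ and leads to $\flat$ with probability $0$.*
2. *There are constants $m$ and $\epsilon_0$ with the following property. If $0<\epsilon\le\epsilon_0$ and $y\in[-m,m]^n$ vanishes on the registers in $X$, then $\mathsf{Null}_X$ has a plan with value $\epsilon y$ and weight $\epsilon$.*

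*Proof.* We use induction on $|X|$.

(1) Let $X=\{j\}$, and suppose that a consistent history $h$ reaches $[W{:}\flat]$; otherwise the visit ends in $\bot$. Since $j$ has passed her first option, $x_j(h)\ge0$.

If $W$ goes on with positive probability, then $x_W\ge\rho_W(\flat)$ at the second option of $j$. By (A4), $\mathsf{Free}$ gives $W$ less than this. So $j$ must choose $\bot$ with positive probability, and $x_j=0$ at that option. In any case, $x_j(h)=q\,\rho_j(\flat)$, where $q$ is the probability that $W$ chooses $\flat$. As $\rho_j(\flat)<0$, we get $q=0$ and $x_j(h)=0$.

Now let $|X|\ge2$. For $k\in X\setminus\{i,j\}$, every exit from the cycle has $x_k=0$, so the claim follows from Lemma 4. We treat $k=i$; the argument for $k=j$ is the same.

For a consistent history $h$ ending in $\langle i\rangle$, let $w_1(h)$ and $w_2(h)$ be the probabilities of ending in a ring outcome of the first and of the second block. Since $M_d$ has just passed her option, $x_{M_d}(h)\ge0$. By (A5), $w_1(h)$ is therefore at most a constant times $w_2(h)$. Consequently, there is a constant $C$ with
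$$|x_i(h)|\le C\,w_2(h).\tag{1}$$

Assume that $x_i\ne0$ at the entry, and follow the cycle. At each state other than $\langle i\rangle$, the exit has $x_i=0$. It is thus taken with some probability $p<1$, and going on multiplies $x_i$ by $1/(1-p)$. At $\langle i\rangle$, inequality (1) gives $w_2>0$. So player $i$ goes on with positive probability, and $x_i$ is unchanged by (L1).

We obtain an infinite consistent path along which $|x_i|$ never decreases. As $x_i$ is bounded, the probabilities $p$ are summable. But $w_2(h)$ is at most the sum of those $p$ that come after $h$. It therefore tends to $0$, which contradicts (1).

(2) For $X=\{j\}$, let the first two options be passed, let $j$ pass the third with probability $\epsilon$, and use a plan for $\mathsf{Free}$ with value $y$. Player $j$ is indifferent. Since $\rho_W(\flat)<0$, condition (L2) holds for $W$ when $\epsilon$ is below a suitable constant.

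For $|X|\ge2$, use plans with value $\epsilon y$ and weight $\epsilon$ in both blocks. Let the monitors pass, and let $i$ and $j$ leave with probability $q>0$ each. Both are indifferent. Let $g$ be the least gain $\rho$ of one of the two monitors at a favoured ring outcome, and let $l$ be her greatest loss $-\rho$ at any other ring outcome. At her option, her relative payoff is at least
$$\epsilon\cdot\frac{(1-q)g-l}{2-q}.$$
By (A6), $g>l$, so this is nonnegative for small $q$. ∎

For a gadget $E$ and $j\in I$, the *test* $T_j(E)$ is the gadget
$$[K_\ell{:}\bot]\to\langle j\rangle,$$
where $j$ chooses between $E$ and a new occurrence of $\mathsf{Null}_I$. The *height* $\ell$ of the test is one more than the largest height of a test in $E$, or $1$ if there is none. Monitor $K_\ell$ favours the rings in the occurrences of $\mathsf{Null}_I$ introduced by tests of height $\ell$. In particular, she favours no ring of $E$.

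**Lemma 8.**

1. *Every visit $h$ to $T_j(E)$ has $x_j(h)=0$. If $h$ extends to a visit $h'$ to $E$, then, on the coordinates in $I$, the vector $x(h)$ is a positive multiple of $x(h')$. Otherwise it vanishes on $I$.*
2. *There is a constant $\kappa$ such that, if $E$ has a plan with value $y$ and $x_j=0$, then $T_j(E)$ has a plan with value $sy$ for every $s\in[0,\kappa]$.*

*Proof.* (1) If $\mathsf{Null}_I$ is entered with positive probability, then $x_j(h)=0$ by Lemma 7 and (L1). Otherwise no favoured ring is reached, and $x_{K_\ell}\ge0$ implies that the play ends in $\bot$ almost surely. The remaining claims hold because $\bot$ and $\mathsf{Null}_I$ contribute $0$ on $I$.

(2) Let $K_\ell$ pass and let $j$ enter $E$ with probability $s$. In $\mathsf{Null}_I$, use the plan with value $0$ and weight $\epsilon_0$. Player $j$ is indifferent. The plan for $\mathsf{Null}_I$ gives $K_\ell$ at least a positive constant, so (L2) holds for her when $s$ is small. ∎

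## 5 Exact Arithmetic

We can now enforce equations, but their coefficients are unknown functions of the rewards. In this section, we make the unknowns cancel. To this end, we reuse two rings $R^+$ and $R^-$ throughout, of types $(1,\dots,1)$ and $(-1,\dots,-1)$. No monitor favours them.

We rescale each coordinate of values by a constant so that the plan for $R^+$ has value $(1,\dots,1)$. The plan for $R^-$ then has value $-(a_1,\dots,a_n)$ for some constants $a_j$. Let
$$\alpha=a_1/a_2,$$
and let $e_1,\dots,e_n$ be the unit vectors.

Let $y^1,\dots,y^k\in\mathbb R^n$ depend continuously on the rewards at outcomes. A gadget *defines* the cone generated by these vectors if, for all admissible rewards,

- the value of every visit lies in the cone, and
- for some constant $\eta$, the gadget has a plan with value $\sum_is_iy^i$ for all $s_1,\dots,s_k\in[0,\eta]$.

The gadget itself must not depend on the rewards. A vector is *definable* if its ray is. This property is not affected by multiplying the vector by a constant.

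**Lemma 9.**

1. *The sum of two definable cones is definable.*
2. *For every nonempty set $J$ of registers, $\sum_{j\in J}e_j$ and $-\sum_{j\in J}a_je_j$ are definable.*
3. *If $y$ and $z$ are definable and $y_jz_j<0$ for all admissible rewards, then $y\oplus_jz:=|z_j|\,y+|y_j|\,z$ is definable.*

*Proof.* (1) Let $E+E'$ be a branching $\langle Q\rangle$ leading to $E$ and $E'$. The value of a visit is a convex combination of values of visits to $E$ and $E'$. Conversely, $Q$ is indifferent between any two plans and can mix them equally.

(2) By Lemma 8, each visit to $R^+$ inside $E^+=T_P(T_Q(R^+))$ has $x_P=x_Q=0$. By Lemmas 6 and 8, $E^+$ defines $(1,\dots,1)$. Apply the tests $T_j$ for all registers $j\notin J$ to $E^++\mathsf{Null}_J$. The value of a visit has equal nonnegative entries on $J$ and vanishes elsewhere. For plans, use $\mathsf{Null}_J$ to cancel the entries outside $J$. The argument for $R^-$ is the same.

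(3) If $E$ and $E'$ define $y$ and $z$, take $T_j(E+E')$. The nonnegative combinations of $y$ and $z$ whose $j$th entry vanishes are exactly the nonnegative multiples of $y\oplus_jz$. ∎

**Proposition 10.** *Every cone generated by finitely many vectors with entries in $\mathbb Q+\mathbb Q\alpha$, the last two of which are $0$, is definable.*

*Proof.* By Lemma 9(1) and scaling, it suffices to define one vector with entries in $\mathbb Z+\mathbb Z\alpha$. Within each step, different letters denote different indices, and we identify vectors that differ by a constant factor.

*Step 1: differences.* Write $(i\to j;c)$ for $e_i-ce_j$, where $c$ is a constant. We have
$$(e_i+e_k)\oplus_k(-a_je_j-a_ke_k)=(i\to j;\,a_j/a_k),\tag{2}$$
and such vectors compose:
$$(i\to j;c)\oplus_j(j\to l;c')=(i\to l;cc').$$
By (2), the vectors
$$(i\to j;\,a_j/a_k),\qquad(j\to k;\,a_k/a_l),\qquad(k\to l;\,a_l/a_j)$$
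are definable. Their composition is $(i\to l;1)=e_i-e_l$.

*Step 2: negative sums.* Composing $(i\to l;1)$, $(l\to j;a_j/a_i)$ and $(j\to l;1)$ from left to right gives $(i\to l;a_j/a_i)$. Moreover,
$$(i\to l;\,a_j/a_i)\oplus_i(-a_ie_i-a_je_j)=-a_j(e_l+e_j).$$
Hence all vectors $\pm e_i\pm e_j$ are definable.

*Step 3: signs.* Let $y$ be definable, where $y_l=0$ and $y_i$ is nonzero with a fixed sign. Applying $\oplus_i$ with a suitable vector $\pm e_i\pm e_l$ moves the entry $y_i$ to position $l$, with either sign. Moving an entry away and back can change its sign.

From $e_i+e_j+e_k$ we thus obtain all vectors $\pm e_i\pm e_j\pm e_k$. From $e_3-\alpha e_1$, an instance of (2), we obtain all vectors $\pm e_k\pm\alpha e_i$. Finally,
$$(-e_l+e_j+e_k)\oplus_k(-e_k\pm\alpha e_i)=-e_l+e_j\pm\alpha e_i.$$

*Step 4: accumulation.* Let $l=n-1$ and $j=n$. Suppose that $z_l=z_j=0$ and that $z+e_l$ is definable, as is the case for $z=0$. For $c\in\{\pm1,\pm\alpha\}$,
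$$\big((z+e_l)\oplus_l(-e_l+e_j+ce_i)\big)\oplus_j(-e_j+e_l)=z+ce_i+e_l.$$
By induction, $z+e_l$ is definable for the desired vector $z$. So is $z=(z+e_l)\oplus_l(-e_l)$. ∎

## 6 Undecidability

Let
$$\beta(r)=\frac{\alpha}{1+\alpha}\in(0,1).$$
By Lemma 6, $\beta$ is a rational function of the rewards at outcomes, with rational coefficients. We construct games that run a machine on the binary digits of $\beta(r)$.

We use two-counter machines with a one-way binary input tape. The transitions that leave a state have one of four forms: there are none; there is one, labelled $\mathrm{inc}(j)$; there are two, labelled $\mathrm{zero}(j)$ and $\mathrm{dec}(j)$; or there are two, labelled $\mathrm{read}(0)$ and $\mathrm{read}(1)$. Here $j\in\{1,2\}$. Such machines effectively simulate Turing machines with one-way input [9, 15].

We encode counter values $c_1,c_2$ and an unread input with binary value $w\in[0,1]$ by the positive multiples of $(1,c_1,c_2,w)$. Each instruction $\gamma$ has a sign $s_\gamma$, a linear map $A_\gamma$ and a domain $D_\gamma$. The domain consists of the nonnegative vectors $y=(y_0,y_1,y_2,y_3)$ that satisfy $y_3\le y_0$ and the condition below.

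| $\gamma$ | condition | effect of $A_\gamma$ | $s_\gamma$ |
|---|---|---|---|
| $\mathrm{inc}(j)$ | none | $y_j\mapsto y_j+y_0$ | $1$ |
| $\mathrm{zero}(j)$ | $y_j=0$ | none | $1$ |
| $\mathrm{dec}(j)$ | $y_j\ge y_0$ | $y_j\mapsto y_j-y_0$ | $-1$ |
| $\mathrm{read}(0)$ | $2y_3\le y_0$ | $y_3\mapsto2y_3$ | $1$ |
| $\mathrm{read}(1)$ | $2y_3\ge y_0$ | $y_3\mapsto2y_3-y_0$ | $-1$ |

A *run on $\beta$* starts in the initial state $q_0$ with the vector $(1,0,0,\beta)$ and repeatedly applies a transition whose domain contains the current vector. There is an infinite run on $\beta$ if and only if the machine runs forever on some binary expansion of $\beta$.

Group the first 20 registers into ten pairs. A vector is *balanced* if the entries of each pair sum to $0$ and its last two entries vanish. We describe a balanced vector by the first entries of the pairs, which we split into *banks* $0$ and $1$ of five entries each. Player $1$ corresponds to the first entry of bank $1$.

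For each instruction $\gamma$ and $t\in\{0,1\}$, let $C^t_\gamma$ be the cone of balanced vectors with
$$\text{bank }t=(y,\ s_\gamma y_0),\qquad\text{bank }1-t=(-\tfrac12A_\gamma y,\ g),$$
where $y\in D_\gamma$ and $g\in\mathbb R$. Let $C_{\mathrm{init}}$ be the cone of balanced vectors with
$$\text{bank }1=(s,0,0,0,0),\qquad\text{bank }0=(-s(1+\alpha),\,0,\,0,\,-s\alpha,\,g),$$
where $s\ge0$ and $g\in\mathbb R$. By Proposition 10, these finitely many cones are definable. We fix one gadget for each and denote it by the same symbol. *This fixes the players and the outcomes once and for all.*

Given a machine, we add the following control states. Let $Z^t$ denote a chain of ten options $[j{:}\bot]$, one for each register in the pairs of bank $t$.

- The play starts with $Z^0\to\langle Q\rangle$. Here $Q$ chooses between $C_{\mathrm{init}}$ and $Z^1\to(q_0,0)$.
- If the machine state $q$ has no transitions, then $(q,t)$ is the outcome $\bot$.
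- Otherwise $(q,t)$ is a branching of the register that corresponds to the fifth entry of bank $t$. For each transition $(q,\gamma,q')$, it has a successor $\langle Q\rangle$ at which $Q$ chooses between $C^t_\gamma$ and $Z^t\to(q',1-t)$.

**Lemma 11.** *If some Nash equilibrium gives player $1$ more than $r_1(\bot)$, then the machine has an infinite run on $\beta(r)$.*

*Proof.* By Lemma 4, the value of a consistent history that ends in a control state is an average of $0$ and of values of visits to the cone gadgets. It is therefore balanced.

Consider a consistent history at the start of a chain $Z^t$. If its value is nonzero, the chain is passed with positive probability, and the value is only multiplied by positive factors on the way. By (L2), both entries of each pair in bank $t$ are nonnegative. Hence bank $t$ vanishes at the start of $Z^t$ in all cases.

In particular, at the first branching $\langle Q\rangle$, bank $0$ vanishes and $x_1>0$. The branch through $Z^1$ contributes nothing to bank $1$. So $C_{\mathrm{init}}$ contributes a vector with $s>0$, and the other branch must cancel its bank $0$. Thus $(q_0,0)$ is reached by a consistent history whose value encodes $(1,0,0,\beta)$ in the first four entries of bank $0$ and vanishes in bank $1$.

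Suppose now that a consistent history ends in $(q,t)$, that bank $t$ of its value starts with the encoding $y$ of a configuration, and that bank $1-t$ vanishes. Since $y_0>0$, the state $(q,t)$ is not $\bot$.

At a consistent successor for the instruction $\gamma$, only $C^t_\gamma$ contributes to bank $t$. This bank therefore has the form $(y',s_\gamma y'_0)$ with $y'\in D_\gamma$. If there were two consistent successors, their fifth entries would agree by (L1). Since their signs $s_\gamma$ differ, both would have $y_0'=0$, contradicting $y_0>0$.

Hence a single transition $(q,\gamma,q')$ is chosen, and $y\in D_\gamma$. The gadget $C^t_\gamma$ contributes $-\frac12A_\gamma y$ to the first four entries of bank $1-t$, and the other branch must cancel this nonzero vector. So $(q',1-t)$ is reached by a consistent history whose value encodes $A_\gamma y$ in bank $1-t$ and vanishes in bank $t$. By induction, we obtain an infinite run. ∎

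**Lemma 12.** *There is a constant $\eta(r)$, independent of the machine, with the following property. If the machine has an infinite run on $\beta(r)$, then some Nash equilibrium gives player $1$ the payoff $r_1(\bot)+\eta(r)$.*

*Proof.* Let $y^k$ be the $k$th vector of the run, so that $y^k_0=1$, and let $\gamma_k$ be the instruction applied to it. For a constant $\eta_0$ to be chosen, let $X^k$ be the balanced vector whose bank $k\bmod2$ equals
$$\eta_0\,(2/3)^k\,(y^k,s_{\gamma_k})$$
and whose other bank vanishes. Let $X^{-1}$ be the balanced vector whose only nonzero bank entry is $3\eta_0/(4(1+\alpha))$, in the first position of bank $1$. Set $Y^k=4X^k-3X^{k+1}$.

Substituting shows that $Y^{-1}\in C_{\mathrm{init}}$ and $Y^k\in C_{\gamma_k}^{k\bmod2}$ for $k\ge0$. The counters are at most $k$ after $k$ steps, so $\|Y^k\|/\eta_0$ is bounded independently of $k$ and of the machine. By Carathéodory's theorem, a vector in a finitely generated cone is a nonnegative combination of the generators with coefficients at most a fixed multiple of its norm. For $Y^{-1}$, the coefficients can be read off and are at most $3\eta_0$. Hence we can choose $\eta_0$ so that every $Y^k$ is the value of a plan for the corresponding gadget.

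Let the branchings $(q,t)$ follow the run, and let all options in the chains $Z^t$ be passed. At each control branching $\langle Q\rangle$, let $Q$ enter the cone gadget with probability $\frac14$, and use there the plan with value $Y^k$. The vectors $X^k$ are bounded and satisfy $X^k=\frac14Y^k+\frac34X^{k+1}$, so they are the values at these branchings.

Player $Q$ is always indifferent, since all plans have $x_Q=0$. The owner of each option in a chain has $x_j=0$ there. We have thus described a plan with value $X^{-1}$, and Lemma 5 applies. ∎

A set $F\subseteq[0,1]$ is *effectively closed* if it is obtained from $[0,1]$ by removing a recursively enumerable family of open intervals with rational endpoints. It is given by a program that enumerates this family.

**Theorem 13.** *From an effectively closed set $F$, one can compute a turn-based arena $\mathcal A_F$, with fixed sets of players and outcomes, such that the following holds for all admissible rewards $r$.*

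1. *If $\beta(r)\in F$, then some Nash equilibrium gives player $1$ the payoff $r_1(\bot)+\eta(r)$.*
2. *If $\beta(r)\notin F$, then every Nash equilibrium gives player $1$ at most $r_1(\bot)$.*

*The function $\eta$ is positive, continuous and independent of $F$.*

*Proof.* Take a machine that keeps reading digits. After the $k$th digit, it halts if the closed dyadic interval determined by the digits so far is contained in one of the intervals enumerated within $k$ steps. It runs forever on a binary expansion of $\beta$ if and only if $\beta\in F$. Now apply Lemmas 11 and 12. ∎

For a Turing machine $\mathcal M$, let $F_{\mathcal M}=\emptyset$ if $\mathcal M$ halts and $F_{\mathcal M}=[0,1]$ otherwise. This set is effectively closed, uniformly in $\mathcal M$.

**Corollary 14.** *NE is not recursively enumerable for turn-based terminal-reward games without ties, even if the players, the terminal rewards and the thresholds are fixed. Moreover, there is a fixed $\delta>0$ such that the answer on each instance of the reduction is unchanged if every reward is altered by at most $\delta$.*

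*Proof.* Perturb $r^*$ slightly at the outcomes to obtain rational admissible rewards without ties. By continuity, there are rational numbers $\delta>0$ and $\xi$ such that all $r$ within distance $\delta$ of these rewards are admissible and satisfy
$$r_1(\bot)<\xi<r_1(\bot)+\eta(r).$$
For each such $r$, the arena $\mathcal A_{F_{\mathcal M}}$ has a Nash equilibrium with payoff at least $\xi$ for player $1$ if and only if $\mathcal M$ does not halt. ∎

The number $\delta$ has to be small only because the threshold $\xi$ is fixed. With one concurrent state, we can dispense with thresholds.

**Theorem 15.** *From an effectively closed set $F$, one can compute a concurrent limit-average game with a fixed set of players and rewards in $\{-1,\dots,6\}$ that has the following property. If $r$ differs from these rewards by less than $\frac12$ in every entry, then the game with rewards $r$ has a Nash equilibrium if and only if $\beta(r)\in F$.*

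*Proof.* Take $\mathcal A_F$ with the rewards $r^*$. Add a new initial state with reward $0$, at which player $1$ chooses between $\mathcal A_F$ and a state $s$. At $s$, players $1$ and $W$ simultaneously choose to *wait* or to *go*. If both wait, the play stays in $s$. If exactly one goes, it moves to $\bot$. If both go, it moves to a new outcome $\top$.

At $s$ and $\top$, player $1$ has reward $4$ and everybody else has reward $0$. After the perturbation, player $1$ still ranks $s$ and $\top$ above $\bot$, and $W$ ranks them below $\bot$. We use two familiar properties of this hide-or-run game.

(a) If $W$ always goes with probability $\epsilon>0$, then the play terminates almost surely and ends in $\top$ with probability at most $\epsilon$, whatever player $1$ does.

(b) Against any strategy of $W$, player $1$ can get more than $r_1(\bot)$. She waits until the first round in which $W$ goes with positive probability, and goes in that round. If there is no such round, she waits forever.

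By (a), a Nash equilibrium from $s$ would end in $\bot$ almost surely, which (b) rules out. Hence a Nash equilibrium of the whole game enters $\mathcal A_F$ with probability $1$ and induces a Nash equilibrium there. By (b), it gives player $1$ more than $r_1(\bot)$. So $\beta(r)\in F$ by Theorem 13.

Conversely, let $\beta(r)\in F$, and extend the equilibrium of Theorem 13 by letting player $1$ enter $\mathcal A_F$ and letting $W$ play as in (a). For small $\epsilon$, player $1$ cannot gain by moving to $s$. ∎

**Corollary 16.** *The existence of a Nash equilibrium is undecidable for concurrent limit-average games with rewards in $\{-1,\dots,6\}$, even under the promise that changing each reward by less than $\frac12$ does not change the answer. Moreover, suppose that independent uniform noise from $(-\frac12,\frac12)$ is added to all rewards. Then no algorithm with access to the digits of the perturbed rewards answers correctly with probability at least $\frac23$ on every instance.*

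*Proof.* Apply Theorem 15 to $F_{\mathcal M}$. For the second claim, the probability of each answer of the algorithm can be approximated from below. Waiting until one of the two exceeds $\frac12$ would decide whether $\mathcal M$ halts. ∎

Finally, we show that the existence of equilibria need not be stable under perturbation even for a typical choice of rewards on a fixed arena.

**Corollary 17.** *For every $\epsilon>0$, there are a concurrent arena and an open cube of reward functions with side length $1$ such that the rewards in the cube that admit a Nash equilibrium form a nowhere dense set of Lebesgue measure at least $1-\epsilon$. This set contains no rational point.*

*Proof.* We use the cube of Theorem 15. The function $\beta$ depends on a fixed set of coordinates, so its distribution under the uniform measure on the cube does not depend on $F$. It is not constant, because changing the rewards of player $1$ in $R^-$ changes $a_1$ but not $a_2$. Being a rational function, it has nonzero gradient almost everywhere. Its distribution is therefore absolutely continuous.

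Choose a rational $\lambda>0$ such that every set of measure at most $\lambda$ has a preimage under $\beta$ of measure at most $\epsilon$. For each $k\ge1$, remove from $[0,1]$ an open interval of length $\lambda2^{-k}$ centred at the $k$th rational number. The remaining set $F$ is effectively closed.

By Theorem 15, the rewards that admit an equilibrium form the set $\beta^{-1}(F)$, which has measure at least $1-\epsilon$. This set contains no rational point, since $\beta$ maps rational points to rational numbers. It is closed in the cube and hence nowhere dense. ∎

## 7 Conclusion

We have shown that the undecidability of randomised Nash equilibria in limit-average games is not an effect of degenerate rewards. Cycles allow players to become indifferent in the absence of ties, and repeated use of the same outcomes turns their indifference into exact arithmetic.

Three questions remain open. First, condition (A6) is used only in Lemma 7(2), and we do not know whether there is a reduction that depends on rankings alone. Second, we do not know how few players suffice. Third, our equilibria rely on threats that player $G$ would not want to carry out, so our proof does not cover subgame-perfect equilibria.
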